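# Fixed points and variational inequalities for Lipschitz mappings that need not preserve edges: an asymptotic Property G for convex graphs in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed graph on a bounded, closed, convex subset $\zeta$ of a Hilbert space, with a convex edge set containing all loops. We consider Lipschitz self-mappings of $\zeta$ that satisfy the strictly pseudocontractive inequality on edges but need not preserve edges. We prove that all of them have fixed points if and only if $G$ has an asymptotic form of Property G. The same condition characterizes the solvability of the classical variational inequality for all Lipschitz $G$-inverse strongly monotone operators. When it fails, some Lipschitz mapping that is a contraction on edges has positive minimal displacement. When $\zeta$ is infinite dimensional and has nonempty interior, we obtain two-sided estimates for the critical Lipschitz constant on edges that forces a fixed point. For such sets in the Sobolev space $H^s(\mathbb T^d)$, with the Bessel norm and the pointwise order, this constant is $1/\sqrt2$ if $0\le s\le d/2$ and $1$ if $s>d/2$.

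**MSC:** 47H09; 47H10; 47J20

**Keywords:** Property G; $G$-inverse strongly monotone; Strictly pseudocontractive; Convex graph; Minimal displacement

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\zeta\subseteq H$ is nonempty, **bounded**, closed, and convex. The fixed-point set of a mapping $T$ is written $F(T)$. Browder and Petryshyn [4] showed that $\Lambda:\zeta\to\zeta$ has a fixed point if, for some $\kappa\in[0,1)$,

$$\|\Lambda x-\Lambda y\|^2\le\|x-y\|^2+\kappa\|(I-\Lambda)x-(I-\Lambda)y\|^2 \tag{1}$$

for all $x,y\in\zeta$. Equivalently, if $A:\zeta\to H$ satisfies

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 \tag{2}$$

for some $\alpha>0$ and all $x,y\in\zeta$, then

$$VI(\zeta,A)=\{x\in\zeta:\langle Ax,y-x\rangle\ge0\text{ for all }y\in\zeta\}$$

is nonempty.

Following Jachymski [6], many authors have imposed such inequalities only on the edges of a directed graph $G$ with $V(G)=\zeta$. They normally also require *edge preservation*: $(x,y)\in E(G)$ implies $(Tx,Ty)\in E(G)$. This assumption underlies the results of Tiammee et al. [13] on $G$-nonexpansive mappings and the theorem of Bin Dehaish and Khamsi [1] for partial orders. Espínola and Wiśnicki [5] showed that, when order intervals are compact, order preservation and a point comparable with its image suffice without any metric inequality.

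A second common hypothesis is *Property G* [13]: every sequence in $\zeta$ with weak limit $x$ has a subsequence with $(x_{n_k},x)\in E(G)$.

Kangtunyakarn [8] called $A$ *$G$-$\alpha$-inverse strongly monotone* if (2) holds on edges. This definition contains no edge preservation. Sripattanet and Kangtunyakarn [12] then introduced $G$-$\kappa$-strictly pseudocontractive mappings, which preserve edges and satisfy (1) on them. Their Lemma 3.3(i) links the two notions: on any edge, (1) is the same as (2) with $A=I-\Lambda$ and $\alpha=(1-\kappa)/2$.

The aim of [12] is to dispense with Property G in a convergence theorem for an intermixed method. However, that theorem assumes that $G$ is symmetric and transitive and that every vertex is joined to the initial point. These conditions make $G$ complete. It remains to determine what the inequalities themselves imply on an incomplete graph.

**Question 1** For which graphs with convex edge set do (1) and (2), imposed on edges and without edge preservation, guarantee a solution? How much of Property G is necessary?

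**Definition 1.1** A *convex graph on $\zeta$* is a directed graph $G$ with $V(G)=\zeta$ whose edge set is convex and contains all loops. Its *edge cone* is the closed convex cone

$$K=\overline{\{t(y-x):t\ge0,\ (x,y)\in E(G)\}}.$$

We say that $G$ has the *asymptotic Property G* if

$$\operatorname{dist}\bigl(x_n-x,\ K\cup(-K)\bigr)\to0$$

whenever a sequence $\{x_n\}$ in $\zeta$ converges weakly to $x$.

We do not assume that $E(G)$ is closed, symmetric, or transitive. Theorem 3.3 answers Question 1 for Lipschitz mappings, with no restriction on the size of the Lipschitz constant: the asymptotic Property G is necessary and sufficient.

For the complete graph, this is the Browder–Petryshyn theorem. For the graph consisting only of loops, the condition means that $\zeta$ is compact, and we recover the Hilbert space case of the theorem of Lin and Sternfeld [9]. The new content concerns the graphs between these extremes. For infinite-dimensional $\zeta$ with nonempty interior, Theorem 3.4 gives a quantitative version.

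The closest earlier existence results known to us concern semicontractive mappings [3] and locally almost nonexpansive mappings [10]. Our sufficiency proof ends with the pseudomonotonicity argument of Brezis [2]. For necessity, we start from a mapping supplied by [9] and show how to make it contract every edge of a prescribed graph. The recent fixed-point theorem for reflexive spaces [11] does not cover our mappings, since they need not be nonexpansive in any equivalent norm (Example 4.4).

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto a closed convex set $C$, and

$$K^*=\{\varphi\in H:\langle\varphi,k\rangle\ge0\text{ for all }k\in K\}.$$

A mapping $T$ is *$c$-Lipschitz on edges* if $\|Tx-Ty\|\le c\|x-y\|$ for all $(x,y)\in E(G)$. For $c=1$ we say *nonexpansive on edges*. The unqualified word *Lipschitz* refers to all pairs of points.

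Recall that $VI(\zeta,A)=F(P_\zeta(I-\lambda A))$ for $\lambda>0$. Expanding the square shows that $A$ is $G$-$\alpha$-inverse strongly monotone exactly when $I-2\alpha A$ is nonexpansive on edges.

**Lemma 2.1** ([9]) *If $C$ is a noncompact, bounded, closed, convex subset of a Banach space, there is a Lipschitz mapping $f:C\to C$ with $\inf_{x\in C}\|x-f(x)\|>0$.*

Replacing $f$ by $(1-t)I+tf$ with small $t>0$, we can make its Lipschitz constant as close to $1$ as we wish.

The next lemma is where convexity of the graph is used.

**Lemma 2.2** *Let $G$ be a convex graph on $\zeta$. Let $T:\zeta\to H$ be $L$-Lipschitz, and $c$-Lipschitz on edges. Then, for all $x,y\in\zeta$ and $a,b\in K$,*

$$\|Ty-Tx\|\le c\|a\|+c\|b\|+L\|y-x-a+b\|. \tag{3}$$

*Proof* By continuity, we may assume that $a=t_1(y_1-x_1)$ and $b=t_2(y_2-x_2)$, where $t_i\ge0$ and $(x_i,y_i)\in E(G)$. Fix the polytope

$$\Pi=\operatorname{conv}\{x,y,x_1,y_1,x_2,y_2\}.$$

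Again by continuity, it suffices to prove (3) for points $x,y$ in the relative interior of $\Pi$.

Choose a compact neighborhood $N$ of $[x,y]$, relative to the affine hull of $\Pi$, inside that relative interior. For all sufficiently small $\varepsilon\ge0$, uniformly in $z\in N$, the point $w=(z-\varepsilon x_i)/(1-\varepsilon)$ lies in $\Pi$. Therefore

$$\bigl(z,z+\varepsilon(y_i-x_i)\bigr)=(1-\varepsilon)(w,w)+\varepsilon(x_i,y_i)\in E(G).$$

Put $z_j=x+j(y-x)/m$. For large $m$ and $0\le j<m$, it follows that

$$\Bigl(z_j,\ z_j+\frac am\Bigr)\quad\text{and}\quad\Bigl(z_j+\frac{a-b}m,\ z_j+\frac am\Bigr)$$

are edges. The distance from $z_j+(a-b)/m$ to $z_{j+1}$ is $\|y-x-a+b\|/m$. Hence $\|Tz_{j+1}-Tz_j\|$ is at most $1/m$ times the right side of (3). Summing over $j$ completes the proof. □

**Remark 1** Property G implies the asymptotic Property G, by a subsequence argument. It is much stronger. Applied to $x+(y-x)/n$, it gives $x-y\in K$ for all $x,y\in\zeta$. Thus, by (3), under Property G every Lipschitz mapping that is nonexpansive on edges is simply nonexpansive.

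Let $\{e_n\}$ be the unit vector basis, and put

$$\Sigma=\Bigl\{a\in\ell_1:a_n\ge0,\ \sum_na_n\le1\Bigr\}.$$

**Lemma 2.3** *There are absolute constants $L_0,d_0>0$ and mappings $\Phi_1,\Phi_2:\ell_\infty\to\Sigma$ such that:*

(i) *$\|\Phi_ja-\Phi_jb\|_1\le L_0\|a-b\|_\infty$ for $j=1,2$;*

(ii) *$\|\Phi_1a-a\|_\infty\ge d_0$ for all $a\in\Sigma$;*

(iii) *$\Phi_2(0)=e_1$, and $\Phi_2a=e_n$ whenever $\|a-e_n\|_\infty\le1/8$.*

*Proof* Define

$$\lambda(a)=\min\Bigl\{\lambda\ge0:\sum_n(a_n-\lambda)_+\le1\Bigr\},\qquad (Ra)_n=(a_n-\lambda(a))_+.$$

The minimum exists by monotone convergence, and $|\lambda(a)-\lambda(b)|\le\|a-b\|_\infty$. Thus $R$ is a retraction of $\ell_\infty$ onto $\Sigma$ that is $2$-Lipschitz in the supremum norm.

The set $\Sigma$ is bounded, closed, convex, and noncompact in $\ell_\infty$. Lemma 2.1 gives $d_0>0$ and $f:\Sigma\to\Sigma$, Lipschitz in that norm, with $\|f(a)-a\|_\infty\ge2d_0$. Set

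$$(\Phi_1a)_n=\bigl((f(Ra))_n-d_0\bigr)_+.$$

Then (ii) holds. Each value of $\Phi_1$ has at most $1/d_0$ nonzero coordinates, so $\Phi_1$ is Lipschitz from $\ell_\infty$ to $\ell_1$.

Next put $p(a)_n=\min\{1,(4(Ra)_n-2)_+\}$. At most one coordinate of $p(a)$ is nonzero. Hence

$$\Phi_2a=p(a)+(1-\|p(a)\|_1)e_1$$

lies in $\Sigma$, and $\Phi_2$ is Lipschitz from $\ell_\infty$ to $\ell_1$. Clearly $\Phi_2(0)=e_1$. If $\|a-e_n\|_\infty\le1/8$, then $(Ra)_n\ge3/4$, and so $\Phi_2a=e_n$. □

We also need a standard selection argument.

**Lemma 2.4** *Let $v_n\rightharpoonup0$, $\|v_n\|\to1$, and $0<\sigma\le1/4$. Let finitely many bounded sequences be given, one of which is $\{v_n\}$. After passing to a common subsequence, each given sequence $\{u_n\}$ satisfies*

$$|\langle u_n,v_m\rangle|\le\sigma2^{-m}\qquad(n\ne m), \tag{4}$$

*and*

$$(1-2\sigma)\|a\|_2^2\le\Bigl\|\sum_na_nv_n\Bigr\|^2\le(1+2\sigma)\|a\|_2^2\qquad(a\in\ell_2). \tag{5}$$

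*Proof* We may assume that $|\|v_n\|^2-1|\le\sigma$ and that each given sequence has a weak limit $u$. Choose $n_m$ inductively, so large that $|\langle u,v_{n_m}\rangle|\le\sigma2^{-m-1}$ and, for $j<m$,

$$|\langle u_{n_j},v_{n_m}\rangle|\le\sigma2^{-m},\qquad|\langle u_{n_m}-u,v_{n_j}\rangle|\le\sigma2^{-j-1}.$$

This gives (4). The Gram matrix of the selected vectors differs from the identity by a symmetric matrix with absolute row sums at most $2\sigma$. This gives (5). □

## 3 Main results

We begin with one lemma for each direction of the main theorem.

**Lemma 3.1** *Let $T:\zeta\to\zeta$ be continuous. Suppose that, for sequences in $\zeta$,*

$$x_n\rightharpoonup x,\quad\|x_n-x\|\to r\quad\Longrightarrow\quad\limsup_n\|Tx_n-Tx\|\le r. \tag{6}$$

*Then $F(T)\ne\emptyset$. Moreover, $I-T$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

*Proof* Put $A=I-T$. We have

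$$\|Ax_n-Ax\|^2=\|Tx_n-Tx\|^2-\|x_n-x\|^2+2\langle Ax_n-Ax,x_n-x\rangle.$$

Applying (6) along subsequences on which $\|x_n-x\|$ converges, we obtain

$$x_n\rightharpoonup x,\quad\limsup_n\langle Ax_n,x_n-x\rangle\le0\quad\Longrightarrow\quad Ax_n\to Ax. \tag{7}$$

This proves demiclosedness.

Let $C_1$ consist of one point of $\zeta$, and let $C_{n+1}=\overline{\operatorname{conv}}(C_n\cup TC_n)$. These sets are compact and convex. The closure $C$ of their union is convex and $T$-invariant.

By Schauder's theorem, there are $x_n\in C_n$ with $x_n=P_{C_n}Tx_n$. Thus $\langle Ax_n,x_n-y\rangle\le0$ for $y\in C_n$. Since $\{Ax_n\}$ is bounded,

$$\limsup_n\langle Ax_n,x_n-y\rangle\le0\qquad(y\in C).$$

Pass to a subsequence with $x_n\rightharpoonup x\in C$. Taking $y=x$ and using (7), we get $Ax_n\to Ax$. Taking $y=Tx$ now gives $\|Ax\|^2\le0$. □

In the next lemma we build a mapping that may expand within a subspace $V$. Its expanding part depends only on coordinates that are controlled, along each edge, by the component orthogonal to $V$. Discarding that component compensates for the expansion.

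**Lemma 3.2** *Let $G$ be a convex graph on $\zeta$. Suppose that $v_n\in\zeta$, $v_n\rightharpoonup0$, and $\|v_n\|\to1$. Suppose also that $\{h_n\}$ is bounded and*

$$g_n\pm h_n\in K^*,\qquad\|g_n\|\le M,\qquad\langle h_n,v_n\rangle\to1,\qquad\langle g_n,v_n\rangle\to0.$$

*Put $B=2L_0M$, and let $c>B/\sqrt{1+B^2}$. Then there are Lipschitz mappings $T_1,T_2:\zeta\to\zeta$, both $c$-Lipschitz on edges, such that $\inf_{x\in\zeta}\|x-T_1x\|>0$ and $F(T_2)$ is not weakly sequentially closed.*

*Proof* We proceed in three steps.

*Step 1: Construction.* Choose $0<\sigma\le1/16$ with

$$2L_0\sigma\le\frac{d_0}2,\qquad\frac B{\sqrt{1+B^2}}+8L_0\sigma\le c.$$

Discard finitely many terms so that $|\langle h_n,v_n\rangle-1|\le\sigma$ and $|\langle g_n,v_n\rangle|\le\sigma$. Then apply Lemma 2.4 to $\{v_n\}$, $\{h_n\}$, and $\{g_n\}$. Define bounded linear operators $W:\ell_2\to H$ and $Q:H\to\ell_\infty$ by

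$$Wa=\sum_na_nv_n,\qquad Qx=(\langle h_n,x\rangle)_n.$$

By (4) and (5),

$$\tfrac12\|a\|_2\le\|Wa\|\le2\|a\|_2,\qquad\|QWa-a\|_\infty\le2\sigma\|a\|_\infty, \tag{8}$$

$$|\langle g_n,Wa\rangle|\le2\sigma\|a\|_\infty\le4\sigma\|Wa\|. \tag{9}$$

Thus $V=W(\ell_2)$ is a closed subspace and $D=W(\Sigma)$ is closed and convex. Since $\zeta$ contains every $v_n$ and their weak limit $0$, we have $D\subseteq\zeta$. With $\varepsilon=1/(1+B^2)$, define

$$T_jx=P_D\bigl((1-\varepsilon)P_Vx+\varepsilon W\Phi_j(Qx)\bigr),\qquad j=1,2.$$

These are Lipschitz mappings of $\zeta$ into $D$.

*Step 2: The estimate on edges.* Let $(x,y)\in E(G)$ and $k=y-x$. Since $g_n\pm h_n\in K^*$, we have $|\langle h_n,k\rangle|\le\langle g_n,k\rangle$. Splitting $k$ into its components in $V$ and $V^\perp$ and using (9), we get

$$\|Qk\|_\infty\le4\sigma\|k\|+M\|k-P_Vk\|.$$

By (8), Lemma 2.3(i), and the Cauchy–Schwarz inequality,

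$$\begin{aligned}
\|T_jy-T_jx\|&\le(1-\varepsilon)\|P_Vk\|+2\varepsilon L_0\|Qk\|_\infty\\
&\le(1-\varepsilon)\|P_Vk\|+\varepsilon B\|k-P_Vk\|+8L_0\sigma\|k\|\\
&\le\Bigl(\sqrt{(1-\varepsilon)^2+\varepsilon^2B^2}+8L_0\sigma\Bigr)\|k\|.
\end{aligned}$$

The square root equals $B/\sqrt{1+B^2}$. Hence $T_j$ is $c$-Lipschitz on edges.

*Step 3: Displacements.* For $a\in\Sigma$, the argument of $P_D$ in the definition of $T_jWa$ already lies in $D$. Therefore

$$T_jWa-Wa=\varepsilon W\bigl(\Phi_j(QWa)-a\bigr). \tag{10}$$

By (8) and Lemma 2.3,

$$\|T_1Wa-Wa\|\ge\frac\varepsilon2(d_0-2L_0\sigma)\ge\frac{\varepsilon d_0}4.$$

Let $L$ be a Lipschitz constant of $T_1$. For any $x\in\zeta$ we have $T_1x\in D$, and so

$$L\|x-T_1x\|\ge\|T_1x-T_1^2x\|\ge\frac{\varepsilon d_0}4.$$

Finally, $\|QWe_n-e_n\|_\infty\le1/8$. Thus (10) and Lemma 2.3(iii) give $T_2v_n=v_n$ for all $n$, whereas $T_2(0)=\varepsilon v_1\ne0$. □

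**Theorem 3.3** *Let $\zeta$ be a nonempty, bounded, closed, convex subset of a real Hilbert space $H$, and let $G$ be a convex graph on $\zeta$. The following are equivalent:*

(i) *$G$ has the asymptotic Property G.*

(ii) *$VI(\zeta,A)\ne\emptyset$ for every $\alpha>0$ and every Lipschitz $G$-$\alpha$-inverse strongly monotone $A:\zeta\to H$.*

(iii) *Every Lipschitz $\Lambda:\zeta\to\zeta$ that satisfies (1) on edges, for some $\kappa\in[0,1)$, has a fixed point.*

(iv) *Every Lipschitz $T:\zeta\to\zeta$ that is $c$-Lipschitz on edges, for some $c<1$, satisfies $\inf_{x\in\zeta}\|x-Tx\|=0$.*

(v) *$I-T$ is demiclosed at zero for every Lipschitz $T:\zeta\to\zeta$ that is nonexpansive on edges.*

*Proof* *Step 1: (i) implies (ii) and (v).* Let $T:\zeta\to\zeta$ be $L$-Lipschitz and nonexpansive on edges. Taking $a=0$ or $b=0$ in (3), we find

$$\|Ty-Tx\|\le\|y-x\|+(L+1)\operatorname{dist}\bigl(y-x,K\cup(-K)\bigr).$$

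By (i), condition (6) holds. Lemma 3.1 gives (v) and a fixed point of $T$. Applying this to $T=P_\zeta(I-2\alpha A)$ gives (ii).

*Step 2: (ii) implies (iii), and (iii) implies (iv).* For $\Lambda$ as in (iii), the operator $I-\Lambda$ is Lipschitz and $G$-$\frac{1-\kappa}2$-inverse strongly monotone. Also, $VI(\zeta,I-\Lambda)=F(P_\zeta\Lambda)=F(\Lambda)$. This proves the first implication. The second follows by taking $\kappa=0$.

*Step 3: If (i) fails, then (iv) and (v) fail.* There is a sequence $x_n\rightharpoonup x$ in $\zeta$ such that $x_n-x$ stays a positive distance from $K\cup(-K)$ and $\|x_n-x\|\to r>0$. Translating and dilating $\zeta$ together with $G$ changes neither $K$ nor the statements in question. We may therefore assume that, for some $\delta>0$,

$$v_n\in\zeta,\qquad v_n\rightharpoonup0,\qquad\|v_n\|\to1,\qquad\operatorname{dist}(\pm v_n,K)\ge\delta.$$

For any $v\in H$, the vector $p=P_Kv-v$ belongs to $K^*$ and satisfies $\langle p,v\rangle=-\|p\|^2$. Apply this to $-v_n$ and to $v_n$, and divide by $\|p\|^2$. We obtain $\varphi_n,\psi_n\in K^*$, of norm at most $1/\delta$, with

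$$\langle\varphi_n,v_n\rangle=1,\qquad\langle\psi_n,v_n\rangle=-1.$$

The vectors $g_n=(\varphi_n+\psi_n)/2$ and $h_n=(\varphi_n-\psi_n)/2$ satisfy the hypotheses of Lemma 3.2 with $M=1/\delta$. Since $B/\sqrt{1+B^2}<1$, we may take $c<1$. Then $T_1$ violates (iv) and $T_2$ violates (v). □

We next ask how strongly edges must be contracted to force a fixed point. Let $c^*(G)$ be the supremum of those $c\ge0$ for which every Lipschitz self-mapping of $\zeta$ that is $c$-Lipschitz on edges has a fixed point. We set $c^*(G)=0$ if there is no such $c$. Define

$$\tau(K)=\sup\Bigl\{\limsup_n\|h_n-h\|:\ h_n\rightharpoonup h,\ \|g_n\|\le1,\ g_n\pm h_n\in K^*\Bigr\}\in[0,\infty].$$

**Theorem 3.4** *There is an absolute constant $\gamma>0$ with the following property. Let $H$ be infinite dimensional, and let $\zeta$ be bounded, closed, and convex with nonempty interior. Let $G$ be a convex graph on $\zeta$, and put $\tau=\tau(K)$. Then*

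$$\frac1{\sqrt{1+\tau^2}}\le c^*(G)\le\frac1{\sqrt{1+\gamma\tau^2}}, \tag{11}$$

*where both bounds are zero if $\tau=\infty$. If $\tau<\infty$, the fixed-point conclusion also holds at $c=(1+\tau^2)^{-1/2}$. Moreover, the conditions of Theorem 3.3 hold if and only if $K^*$ is locally compact in the norm topology.*

*Proof* *Step 1: The lower bound.* Assume that $\tau<\infty$. Let $x_n\rightharpoonup x$ in $\zeta$, put $v_n=x_n-x$, and suppose that $\|v_n\|\to r$. We claim that there are vectors $s_n$ with

$$\|s_n\|\le\tau r,\qquad\operatorname{dist}(s_n\pm v_n,K)\to0. \tag{12}$$

Otherwise, along a subsequence, the convex sets $\{(s-v_n,s+v_n):\|s\|\le\tau r\}$ have distance at least some $\delta>0$ from $K\times K$. Separation in $H\times H$ gives unit vectors $(\varphi_n,\psi_n)\in K^*\times K^*$ such that

$$\langle\varphi_n-\psi_n,v_n\rangle\ge\tau r\|\varphi_n+\psi_n\|+\delta. \tag{13}$$

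Put $g_n=\varphi_n+\psi_n$ and $h_n=\varphi_n-\psi_n$. We may assume that $h_n\rightharpoonup h$ and $\|g_n\|\to m$. Dividing both sequences by any number larger than $m$ and using the definition of $\tau$, we get $\limsup_n\|h_n-h\|\le\tau m$. Since $v_n\rightharpoonup0$, it follows that $\limsup_n\langle h_n,v_n\rangle\le\tau mr$. This contradicts (13) and proves (12).

Set $a_n=P_K((s_n+v_n)/2)$ and $b_n=P_K((s_n-v_n)/2)$. Then $v_n-a_n+b_n\to0$, and

$$\|a_n\|+\|b_n\|\le\frac{\|s_n+v_n\|+\|s_n-v_n\|}2\le\sqrt{\|s_n\|^2+\|v_n\|^2}.$$

If $T$ is Lipschitz, and $c$-Lipschitz on edges, Lemma 2.2 yields

$$\limsup_n\|Tx_n-Tx\|\le c\sqrt{1+\tau^2}\,r.$$

For $c\le(1+\tau^2)^{-1/2}$, Lemma 3.1 gives a fixed point.

*Step 2: The upper bound.* If $\tau=0$, the bound follows from Lemma 2.1 and the observation after it. Otherwise, let $0<\theta<\tau$. Choose $g_n,h_n$ as in the definition of $\tau$, with $\|h_n-h\|\to\rho>\theta$, and put $w_n=(h_n-h)/\rho$.

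Passing to a subsequence and using Lemma 2.4, we may assume that $\langle g_n,w_n\rangle$ converges and that

$$|\langle w_n,w_m\rangle|\le2^{-m},\qquad|\langle g_n,w_m\rangle|\le2^{-m}\qquad(n\ne m).$$

Define

$$v_n=h_n'=\frac{w_{2n}-w_{2n+1}}{\sqrt2},\qquad g_n'=\frac{g_{2n}+g_{2n+1}}{\sqrt2\,\rho}.$$

Then $v_n\rightharpoonup0$, $\|v_n\|\to1$, $\langle g_n',v_n\rangle\to0$, and $\|g_n'\|\le\sqrt2/\theta$. Furthermore,

$$g_n'\pm h_n'=\frac{(g_{2n}\pm h_{2n})+(g_{2n+1}\mp h_{2n+1})}{\sqrt2\,\rho}\in K^*.$$

Since $\zeta$ has an interior point, after a translation and dilation it contains every $v_n$. Lemma 3.2, with $M=\sqrt2/\theta$, gives

$$c^*(G)\le\Bigl(1+\frac{\theta^2}{8L_0^2}\Bigr)^{-1/2}.$$

Letting $\theta\uparrow\tau$ proves (11) with $\gamma=1/(8L_0^2)$.

*Step 3: Local compactness.* Suppose that $K^*$ is locally compact. The bounded sequences $\{g_n\pm h_n\}$ in the definition of $\tau$ are then relatively compact, and so is $\{h_n\}$. Hence $\tau=0$, and Step 1 gives condition (iv) of Theorem 3.3.

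If $K^*$ is not locally compact, its unit ball contains a sequence $\{h_n\}$ that converges weakly but not strongly. Taking $g_n=h_n$ gives $\tau>0$. Then $c^*(G)<1$, so condition (iii) fails. □

The constant can often be computed exactly.

**Corollary 3.5** *Let $H$, $\zeta$, and $G$ be as in Theorem 3.4.*

(i) *If $V$ is an infinite-dimensional closed subspace with $\|P_Vk\|\le\beta\|k\|$ for all $k\in K$, then $c^*(G)\le\beta$.*

(ii) *If $K^*\subseteq K$ and $K^*$ contains a weakly null sequence of unit vectors, then $c^*(G)=1/\sqrt2$. The fixed-point conclusion holds at this value.*

*Proof* (i) After a translation, $\zeta$ contains a closed ball $D$ of $V$ centered at $0$. For $\varepsilon>0$, Lemma 2.1 gives a $(1+\varepsilon)$-Lipschitz mapping $f:D\to D$ without fixed points. The mapping $f\circ P_D\circ P_V$ has no fixed point and is $(1+\varepsilon)\beta$-Lipschitz on edges.

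(ii) If $g\pm h\in K^*\subseteq K$, then $\|g\|^2-\|h\|^2=\langle g+h,g-h\rangle\ge0$. Also, $\limsup_n\|h_n-h\|\le\limsup_n\|h_n\|$ whenever $h_n\rightharpoonup h$. Thus $\tau\le1$, and Theorem 3.4 gives the fixed-point conclusion at $1/\sqrt2$.

Given $0<\sigma\le1/4$, choose unit vectors $\varphi_n\in K^*$ satisfying (5). Let $V$ be the closed subspace consisting of the vectors

$$w=\sum_na_n(\varphi_{2n}-\varphi_{2n+1}),\qquad a\in\ell_2.$$

For $k\in K$, the numbers $\langle\varphi_n,k\rangle$ are nonnegative. Since $(p-q)^2\le p^2+q^2$ for $p,q\ge0$, we obtain

$$\langle w,k\rangle^2\le\|a\|_2^2\sum_n\langle\varphi_n,k\rangle^2\le(1+2\sigma)\|a\|_2^2\|k\|^2\le\frac{1+2\sigma}{2(1-2\sigma)}\|w\|^2\|k\|^2.$$

Apply (i) and let $\sigma\to0$. □

Theorem 3.3 concerns the classical variational inequality. The *$G$-variational inequality* of [8, 12] asks only for $x\in\zeta$ such that $\langle Ax,y-x\rangle\ge0$ whenever $(x,y)\in E(G)$. A maximality argument, in the spirit of [5], shows that this weaker problem needs no form of Property G.

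**Proposition 3.6** *Let $G$ be any convex graph on the bounded, closed, convex set $\zeta$. The $G$-variational inequality has a solution for every Lipschitz $G$-$\alpha$-inverse strongly monotone $A:\zeta\to H$.*

*Proof* Preorder $\zeta$ by $x\preceq y$ if $y-x\in K$. The sets $\zeta\cap(x+K)$ are weakly compact, so every chain has an upper bound. By Zorn's lemma, there is $z\in\zeta$ such that $z\preceq y$ implies $y\preceq z$.

Put $D=\zeta\cap(z+K)$. Then $D-D\subseteq K$, so Lemma 2.2 shows that $P_D(I-2\alpha A)$ is nonexpansive on $D$. It therefore has a fixed point $x\in VI(D,A)$. Every $y$ with $(x,y)\in E(G)$ lies in $D$, so $x$ is the required solution. □

## 4 Examples

In the following examples, the edges are the pairs $(x,y)\in\zeta\times\zeta$ with $x\le y$ in the indicated order.

*Example 4.1* Let $\zeta=\{x\in\ell_2:x\ge0,\ \|x\|\le1\}$, with the coordinatewise order. Its edge cone is the positive cone. If $x_n\rightharpoonup x$ in $\zeta$, the negative part of $x_n-x$ is dominated by $x$ and tends to zero coordinatewise. It therefore tends to zero in norm, and all the conditions of Theorem 3.3 hold.

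They all fail on the positive part of the unit ball of $L^2[0,1]$. Indeed, if $r_n$ are the Rademacher functions, then $(1+r_n)/2\rightharpoonup1/2$, while $\operatorname{dist}(\pm r_n/2,K)=1/(2\sqrt2)$. They also fail on the whole unit ball of $\ell_2$, where Corollary 3.5(ii) gives $c^*(G)=1/\sqrt2$.

*Example 4.2* Let $H$ be the real Sobolev space $H^s(\mathbb T^d)$, $s\ge0$, with the Bessel norm

$$\|u\|^2=\sum_{m\in\mathbb Z^d}(1+|m|^2)^s|\hat u(m)|^2$$

and the pointwise order. Here $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ has normalized measure. Let $\zeta$ be any bounded, closed, convex set with nonempty interior. Then

$$c^*(G)=\begin{cases}1/\sqrt2,&0\le s\le d/2,\\ 1,&s>d/2,\end{cases}$$

and the fixed-point conclusion holds at $c=c^*(G)$.

*Solution.* Since $\zeta$ has an interior point, $K$ is the cone of nonnegative functions.

Let $s>d/2$. The embedding of $H$ into $C(\mathbb T^d)$ is compact, so $v_n\rightharpoonup0$ implies $\|v_n\|_\infty\to0$. Since $v_n+\|v_n\|_\infty\mathbf 1\in K$, the asymptotic Property G holds. Theorems 3.3 and 3.4 give the assertion.

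Now let $0\le s\le d/2$. The operator $(I-\Delta)^{-s}$ preserves nonnegativity. This is trivial for $s=0$, and for $s>0$ it follows from

$$(I-\Delta)^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}e^{t\Delta}\,dt.$$

Thus, for $\varphi\in K^*$ and every smooth $f\ge0$,

$$\int\varphi f=\langle\varphi,(I-\Delta)^{-s}f\rangle\ge0.$$

Hence $K^*\subseteq K$.

Let $F_n\ge0$ be the product Fejér kernels, and put $\varphi_n=(I-\Delta)^{-s}F_n$. Since $\langle\varphi_n,u\rangle=\int F_nu$, we have $\varphi_n\in K^*$. The coefficients $\hat F_n(m)$ lie in $[0,1]$ and tend to $1$. As $s\le d/2$,

$$\|\varphi_n\|^2=\sum_m(1+|m|^2)^{-s}\hat F_n(m)^2\to\infty.$$

Each Fourier coefficient of $\varphi_n/\|\varphi_n\|$ therefore tends to zero. These unit vectors are weakly null, and Corollary 3.5(ii) applies.

**Remark 2** For $s>d/2$, continuity can replace the Lipschitz assumption. Let $T:\zeta\to\zeta$ be continuous and nonexpansive on edges. If $u,v$ lie in a sufficiently small ball about an interior point, then $v+\|u-v\|_\infty\mathbf1$ belongs to $\zeta$ and lies above both. Hence

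$$\|Tu-Tv\|\le\|u-v\|+2\|u-v\|_\infty\le C\|u-v\|,$$

where $C$ depends only on $s$ and $d$. Convexity and continuity extend the last bound to all of $\zeta$. Thus $T$ has a fixed point.

*Example 4.3* The lower bound in (11) is attained for every $\tau\in(0,\infty)$. Order the unit ball of $\mathbb R\times\ell_2$ by $K=\{(t,x):t\ge\theta\|x\|\}$, where $\theta>0$. Then

$$\tau(K)=\theta,\qquad c^*(G)=(1+\theta^2)^{-1/2}.$$

*Solution.* We have $K^*=\{(t,x):\|x\|\le\theta t\}$. If $g\pm h\in K^*$ and $\|g\|\le1$, the $\ell_2$-component of $h$ has norm at most $\theta$. Thus $\tau\le\theta$. Equality follows from $g_n=(1,0)$ and $h_n=(0,\theta e_n)$. Finally, $V=\{0\}\times\ell_2$ satisfies Corollary 3.5(i) with $\beta=(1+\theta^2)^{-1/2}$.

The last example shows that the asymptotic Property G does not ensure convergence of the intermixed method of [12].

*Example 4.4* Let $\zeta$ be the unit ball of $\mathbb R\times\mathbb C=\mathbb R^3$, ordered by $K=\{(t,z):t\ge|z|\}$. The asymptotic Property G holds by compactness. Put

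$$U(t,z)=(0,\omega z),\qquad\omega=\frac{6+3i}5,\qquad A=I-U.$$

Since $|\omega|<\sqrt2$, the mapping $U$ is nonexpansive on edges. So $A$ is $G$-$\frac12$-inverse strongly monotone. As $P_\zeta$ multiplies each vector by a positive scalar, $VI(\zeta,A)=F(P_\zeta U)=\{0\}$. The iterates of $P_\zeta U$ send points arbitrarily near $0$ to the unit sphere. Hence this mapping is not nonexpansive in any equivalent norm.

In Algorithm 2 of [12], take $\mathcal S_1=\mathcal S_2=A$, $\mathcal B_1=\mathcal B_2=I$, and $f=g=0$. Its first sequence is

$$x_{n+1}=\delta_nx_n+\eta_nP_\zeta(I-\lambda A)x_n+\mu_n(1-\alpha_n)x_n.$$

Here $0<\lambda<1$, $\alpha_n\in[0,1]$ tends to zero, and $\delta_n,\eta_n,\mu_n\ge\xi>0$ sum to one. For all such parameters, the sequence fails to converge from every starting point $(0,z_1)\in\zeta$ with $z_1\ne0$.

*Solution.* Put $\omega_\lambda=1+\lambda(\omega-1)$. Then $x_n=(0,z_n)$ and $z_{n+1}=m_nz_n$, where

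$$m_n=\delta_n+\mu_n(1-\alpha_n)+\frac{\eta_n\omega_\lambda}{\max\{1,|\omega_\lambda z_n|\}}.$$

The imaginary part of $m_n$ is bounded below by a positive constant. Thus $z_n\ne0$ for all $n$, and the only possible limit is zero. But if $z_n\to0$, then eventually

$$\operatorname{Re}m_n=1+\frac{\eta_n\lambda}5-\mu_n\alpha_n>1,$$

so $|z_n|$ eventually increases. This is a contradiction.

**Remark 3** Convexity of $E(G)$ cannot be omitted from Theorem 3.3. On the unit ball of $\ell_2$, join $x$ to $y$ when $\|x\|=\|y\|$. The edge directions fill $\ell_2$, so the distance condition in Definition 1.1 holds. However, the familiar variant

$$Tx=(1-\|x\|,x_1,x_2,\dots)$$

of Kakutani's mapping [7] is Lipschitz, is isometric on edges, and has no fixed point.

## 5 Conclusion

For convex graphs on bounded, closed, convex subsets of a Hilbert space, we have identified the part of Property G that is needed when Lipschitz mappings are not required to preserve edges.

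(1) The asymptotic Property G is equivalent to the fixed-point theorem, to the solvability of the classical variational inequality, and to the demiclosedness principle, as stated in Theorem 3.3.

(2) On infinite-dimensional sets with nonempty interior, $c^*(G)^{-2}-1$ lies between $\gamma\tau(K)^2$ and $\tau(K)^2$. We have not determined the best value of $\gamma$.

(3) These are existence results. By Example 4.4, convergence of the intermixed method requires further hypotheses.
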